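# The Price of Shrinkage under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic programs with a linear objective whose coefficients are normal with unknown mean and known covariance. On a compact feasible set, the solution obtained from the maximum likelihood estimator (MLE) is admissible, so a lower risk at a target mean must be paid for by a higher risk elsewhere. We give an explicit lower bound on this price for every compact set in $\mathbb R^n$. For sets whose curvature lies between fixed positive bounds, such as the unit ball, we determine the price up to a constant factor as $n$ grows and the signal-to-noise ratio $s$ of the target stays fixed. Cutting the risk to a fixed fraction costs only $(1+s)^{-n/2}e^{O(\sqrt n)}$. Exponentially many randomly placed targets can be served at once, at a proportional price.

*Keywords:* Stochastic optimization, Maximum likelihood estimator, Admissible estimator, Shrinkage estimator, Constrained risk inequality

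## 1. Introduction

When the coefficients of an optimization problem must be estimated from data, it is common to compute their MLE and to optimize as if it were exact. Davarnia and Cornuéjols [4] asked whether one does better by first shrinking the MLE towards a target vector. For an unconstrained quadratic objective in enough dimensions, shrinkage lowers the risk whatever the true mean. For a linear objective over the unit ball, they proved that the MLE solution is admissible. Basu, Nguyen and Sun [1] extended this to every compact feasible set. Constraints thus appear to remove Stein's phenomenon.

Admissibility says that a gain at the target must be paid for at some other mean, but it does not say how much. We strengthen the results of [1, 4] on linear objectives to an explicit lower bound on the payment. We then construct a shrinkage estimator that shows how far such a bound can go. For uniformly curved feasible sets in high dimension, and a target with fixed signal-to-noise ratio, our upper and lower bounds agree up to a constant factor and are exponentially small. In this regime, the constraint removes Stein's phenomenon only by an exponentially small margin.

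## 2. Problem Description

Consider the problem

$$\max_{y\in\mathcal Y}\ \mathbb E_\mu[x^\top y],\qquad x\sim\mathcal N(\mu,I),\tag{1}$$

where $\mu\in\mathbb R^n$ is unknown and $\mathcal Y\subset\mathbb R^n$ is compact and convex. Its optimal value is $h(\mu)=\max_{y\in\mathcal Y}\mu^\top y$. A *solution estimator* is a measurable map $\hat y$ from the observation $x$ to $\mathcal Y$. Its *loss* is $h(\mu)-\mu^\top\hat y(x)\ge0$, and its *risk* $\mathcal R(\mu,\hat y)$ is the expected loss. The *MLE solution estimator* $\bar y(x)$ is a maximizer of $x^\top y$ over $\mathcal Y$.

This setting covers $T$ observations with known covariance $\Sigma\succ0$. Since the loss is linear, replacing an estimator by its conditional expectation given the sample mean $\bar x$ leaves the risk unchanged. One then works with $\sqrt T\,\Sigma^{-1/2}\bar x$ and the set $\Sigma^{1/2}\mathcal Y/\sqrt T$. Randomized estimators are covered in the same way.

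Write $r=\|x\|$ and $\nu=x/r$. We call $\mathcal Y$ *$\kappa$-round* if $h$ is $C^2$ away from the origin and the eigenvalues of $r\nabla^2h(x)$ on $x^\perp$ lie in $[1,\kappa]$ for all $x\ne0$. These eigenvalues are the principal radii of curvature of $\mathcal Y$. The lower bound $1$ is a normalization, since risks scale with $\mathcal Y$.

**Example 1.** The unit ball is $1$-round. An ellipsoid with semi-axes between $\alpha_1$ and $\alpha_2$ has radii of curvature in $[\alpha_1^2/\alpha_2,\ \alpha_2^2/\alpha_1]$, so a multiple of it is $(\alpha_2/\alpha_1)^3$-round.

We use the Berry–Esseen theorem and three standard facts about $x\sim\mathcal N(\mu,I)$. The first is the Poincaré inequality $\operatorname{Var}f(x)\le\mathbb E\|\nabla f(x)\|^2$. The second is that $\mathbb E_\mu r^{-2}\le1/(n-2)$ for $n\ge3$. The third is Stein's identity [13]: for a bounded Lipschitz vector field $F$,

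$$-\mu^\top\mathbb E_\mu F=\mathbb E_\mu[\operatorname{div}F-x^\top F].\tag{2}$$

## 3. The Price of an Improvement

The *harm* of an estimator is its largest excess risk over the MLE,

$$H(\hat y)=\sup_{\mu\in\mathbb R^n}\ [\mathcal R(\mu,\hat y)-\mathcal R(\mu,\bar y)].$$

Given known targets $\mu^1,\dots,\mu^M$ and $\epsilon\in(0,1)$, define the *price*

$$\mathcal P=\inf\Big\{H(\hat y):\ \frac1M\sum_{j=1}^M\frac{\mathcal R(\mu^j,\hat y)}{\mathcal R(\mu^j,\bar y)}\le\epsilon\Big\}.$$

For one target, this is the least harm at which the risk there can be cut to a fraction $\epsilon$ of the risk of the MLE. Under squared error loss without constraints, the James–Stein estimator achieves the fraction $2/n$ with no harm when $n\ge3$.

Let the targets have squared norm $sn$, and let $\Phi$ be the standard normal distribution function. Put

$$C=\tfrac12\log(1+s),\qquad V=\frac{s(s+2)}{2(1+s)^2},\qquad p_n=\exp\big(-nC-\sqrt{nV}\,\Phi^{-1}(\epsilon)\big).$$

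**Theorem 1.** *Fix $s>0$, $\epsilon\in(0,1)$ and $\kappa\ge1$. There are constants $0<a<A$ such that the following hold for all large $n$ and every $\kappa$-round set $\mathcal Y\subset\mathbb R^n$.*

*(i) For every single target of squared norm $sn$, we have $a\,p_n\le\mathcal P\le A\,p_n$.*

*(ii) Let $1\le M\le n^{-3}/p_n$, and draw $M$ targets independently and uniformly from the sphere of radius $\sqrt{sn}$. With probability at least $1-A/n$, we have $aMp_n\le\mathcal P\le AMp_n$.*

The lower bounds are proved in Section 5 and the upper bounds in Section 6. The quantities $C$ and $V$ are the capacity and the dispersion of the Gaussian channel. The largest code for this channel with block length $n$ and error probability $\epsilon$ has size of order $\sqrt n/p_n$ [11, 14]. Part (ii) therefore allows as many targets as such a code has words, up to a polynomial factor.

Trading performance at a target against a global guarantee goes back to Hodges and Lehmann [8] and Bickel [2]. Brown and Low [3] give a two-point inequality for such trades. Robbins [12] showed that a natural rule can be greatly improved at some parameters at a vanishing relative cost elsewhere. In optimization, the shrinkage policies of Gupta and Rusmevichientong [7] and Gupta and Kallus [6] approach an oracle in large problems, with polynomially decaying error bounds. Lam and Wang [9] and Yang and Yuan [15] study the limits of improving the sample average solution in fixed dimension as the sample grows. McCormack and Hoff [10] obtain a Stein effect in spaces of nonpositive curvature, and note that it is generally absent under positive curvature. We know of no earlier determination of the price for problem (1), even for the ball.

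Our lower bounds combine the Bayes argument for admissibility in [1] with a change of measure of the kind used in channel coding [11]. Our construction adapts Stein's superharmonic shrinkage [13], and George's way of combining several targets [5], to the sphere. The sphere carries no nonconstant superharmonic function, and the harm comes from this defect.

## 4. Compact Feasible Set

In this section, $n\ge1$ and $\mathcal Y$ are arbitrary. Let $Q=\mathcal N(0,(1+s)I)$, and let $S(x)=h(x)-x^\top\hat y(x)\ge0$. Under the prior $\mu\sim\mathcal N(0,sI)$, the observation has law $Q$ and the posterior mean is $sx/(1+s)$. Averaging the excess risk over this prior gives

$$H(\hat y)\ge\frac{s}{1+s}\,\mathbb E_QS.\tag{3}$$

For a target $\mu^0$ with $\|\mu^0\|^2=sn$, let $\Lambda$ be the density of $\mathcal N(\mu^0,I)$ with respect to $Q$. At $x=\mu^0+z$,

$$\log\Lambda=nC+\frac{sn+2z^\top\mu^0-s\|z\|^2}{2(1+s)}.\tag{4}$$

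**Proposition 1.** *Let $\mathcal Y$ have diameter $D>0$, let $\mu^0\ne0$, and put $s=\|\mu^0\|^2/n$. If $\mathcal R(\mu^0,\bar y)-\mathcal R(\mu^0,\hat y)\ge\gamma D\|\mu^0\|$ with $0<\gamma\le1$, then*

$$H(\hat y)\ge\frac{s\gamma^2D}{4(1+s)}\exp\Big(-nC-\sqrt{2nV\log(2/\gamma)}\Big).$$

*Proof.* Write $k=\|\mu^0\|$. Expectations without a subscript are under $\mu^0$. For $\beta>0$, the inequality $h(x+\beta\mu^0)\ge(x+\beta\mu^0)^\top\hat y$ gives

$$\beta(\hat y-\bar y)^\top\mu^0\le S+\Gamma,\qquad \Gamma(x)=h(x+\beta\mu^0)-h(x)-\beta\,\bar y(x)^\top\mu^0\ge0.$$

By convexity, $\Gamma(x)=\int_0^\beta(\bar y(x+\theta\mu^0)-\bar y(x))^\top\mu^0\,d\theta$. The function $\bar y^\top\mu^0$ takes values in an interval of length $kD$. The laws of $x$ and $x+\theta\mu^0$ are at total variation distance at most $\theta k/2$. Hence $\mathbb E\Gamma\le k^2D\beta^2/4$. Splitting on the event $\Lambda>\tau$, we obtain

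$$\gamma kD\le kD\,\mathbb P(\Lambda>\tau)+\frac{\tau\,\mathbb E_QS}{\beta}+\frac{k^2D\beta}{4}.\tag{5}$$

For $\theta\ge0$ and $\theta'=\theta s/(1+s)$, a Gaussian integral in (4) yields

$$\log\mathbb E\,e^{\theta(\log\Lambda-nC)}=\frac n2\Big[\theta'-\log(1+\theta')+\frac{\theta^2s}{(1+s)^2(1+\theta')}\Big]\le\frac{nV\theta^2}{2}.$$

Thus $\mathbb P(\Lambda>\tau)\le\gamma/2$ for $\log\tau=nC+\sqrt{2nV\log(2/\gamma)}$. Minimizing (5) over $\beta$ gives $\gamma D/2\le\sqrt{\tau D\,\mathbb E_QS}$. The result follows from (3). □

Proposition 1 extends to nonconvex compact sets by passing to the convex hull. It shows that every gain forces positive harm, so it contains the admissibility results for linear objectives in [1, 4]. By Theorem 1, its exponent $C$ cannot be lowered, even for the ball. Without curvature the price can be much higher.

**Example 2.** Let $\mathcal Y=[-1,1]^n$ and $\mu^0=\sqrt s\,\mathbf 1$. The MLE solution is Bayes for the uniform prior on $\{\pm\sqrt s\}^n$, so the excess risks of any estimator at these $2^n$ points have a nonnegative sum. Hence
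$$\mathcal P\ge2^{-n}(1-\epsilon)\mathcal R(\mu^0,\bar y)=2^{1-n}(1-\epsilon)\,n\sqrt s\,\Phi(-\sqrt s).$$
For $s>3$, this exceeds $p_n$ by an exponential factor.

## 5. Curved Constraint: The Lower Bound

From now on, $\mathcal Y$ is $\kappa$-round and $n$ is large. The positive constants $a_0,a_1,\dots$ and those implied by $O(\cdot)$ depend only on $s,\epsilon,\kappa$. The targets are $\mu^j=\sqrt{sn}\,t_j$ with $\|t_j\|=1$. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $\mu^j$, and $\Lambda_j$ for the density (4) at $\mu^j$. Put

$$\rho=\sqrt{1+s},\qquad c_0=\sqrt s/\rho,\qquad a_0=\sqrt s\,(1-c_0)/4.$$

By Chebyshev's inequality, $r/\sqrt n$ and $t_j^\top\nu$ lie within any fixed distance of $\rho$ and $c_0$, except with $\mathbb P_j$-probability $O(1/n)$.

**Lemma 1.** *Let $x,x'\ne0$.*

*(i) The unit ball centered at $\bar y(x)-\nu$ lies in $\mathcal Y$, and $\mathcal Y$ has diameter at most $2\kappa$.*

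*(ii) Every $y\in\mathcal Y$ satisfies $\|y-\bar y(x)\|^2\le2\kappa\,\nu^\top(\bar y(x)-y)$. Moreover, $\|\bar y(x)-\bar y(x')\|\le2\kappa\|x-x'\|/r$.*

*(iii) The loss $L_j(x)=h(\mu^j)-\bar y(x)^\top\mu^j$ has variance $O(1)$ under $\mathbb P_j$. Its mean under $\mathcal N(\mu^j,\varsigma^2I)$ is at least $3a_0\sqrt n$ for $1\le\varsigma^2\le2$.*

*Proof.* We have $\bar y=\nabla h$. The functions $h-\|\cdot\|$ and $\kappa\|\cdot\|-h$ are convex and positively homogeneous. Their gradient inequalities at $x$ give, for every $\xi\in\mathbb R^n$,

$$\|\xi\|+\xi^\top(\bar y(x)-\nu)\ \le\ h(\xi)\ \le\ \kappa\|\xi\|+\xi^\top(\bar y(x)-\kappa\nu).$$

So $\mathcal Y$ contains the ball in (i), and lies in the ball of radius $\kappa$ centered at $\bar y(x)-\kappa\nu$. This proves (i) and the first inequality in (ii). Adding the two instances of that inequality for $x$ and $x'$ gives $\|\bar y(x)-\bar y(x')\|\le\kappa\|\nu-\nu'\|\le2\kappa\|x-x'\|/r$.

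The Poincaré inequality gives $\operatorname{Var}L_j\le\kappa^2sn\,\mathbb E_jr^{-2}=O(1)$. Taking $\xi=\mu^j$ above gives $L_j\ge\sqrt{sn}\,(1-t_j^\top\nu)$. Under $\mathcal N(\mu^j,\varsigma^2I)$, the cosine $t_j^\top\nu$ converges in probability to $\sqrt{s/(s+\varsigma^2)}\le c_0$, uniformly in $\varsigma$. This proves (iii). □

Call a random variable $\xi$ *nearly normal* if

$$\sup_{\theta}\big|\mathbb P(\xi\le nC+\theta\sqrt{nV})-\Phi(\theta)\big|=O(n^{-1/2}).$$

Such a variable falls in any unit interval with probability $O(n^{-1/2})$. Summing over unit intervals gives, uniformly in $\theta$,

$$\mathbb E[e^{\xi-\theta};\ \xi\le\theta]=O(n^{-1/2}).\tag{6}$$

Put $a_1=\Phi'(\Phi^{-1}(\epsilon))/\sqrt V$. For real $K$ and $n\ge K^4$, a Taylor expansion gives

$$\mathbb P(\xi\le K-\log p_n)=\epsilon+\frac{a_1K+O(1)}{\sqrt n},\tag{7}$$

where the $O(1)$ does not depend on $K$.

Under $\mathbb P_j$, the variable $\log\Lambda_j$ is nearly normal. Indeed, after rotating $\mu^j$ to $\sqrt s\,\mathbf 1$, expression (4) is a sum of $n$ i.i.d. terms with mean $C$ and variance $V$, and the Berry–Esseen theorem applies.

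**Proposition 2.** *The lower bounds in Theorem 1 hold.*

*Proof.* Let $\hat y$ satisfy the constraint in the definition of $\mathcal P$. Put $\tau=e^K/p_n$ and $\mathcal A_j=\{\Lambda_j\le\tau,\ r^2\ge n\}$. The loss of $\hat y$ at $\mu^j$ is nonnegative, and it is at least $L_j-\sqrt{sn}\,\|\hat y-\bar y\|$. Integrating over $\mathcal A_j$ and using Lemma 1(iii), we obtain

$$\frac{\mathcal R(\mu^j,\hat y)}{\mathcal R(\mu^j,\bar y)}\ge\mathbb P_j(\mathcal A_j)-O(n^{-1/2})-O(1)\,\mathbb E_j[\|\hat y-\bar y\|;\mathcal A_j].$$

By (7), we can fix $K>0$ so that the first two terms add up to at least $\epsilon+n^{-1/2}$. Let $W=M^{-1}\sum_j\Lambda_j\mathbf 1\{\Lambda_j\le\tau\}$. Averaging over $j$ gives

$$n^{-1/2}\le O(1)\,\mathbb E_Q[W\|\hat y-\bar y\|;\ r^2\ge n].$$

When $r^2\ge n$, Lemma 1(ii) gives $\|\hat y-\bar y\|^2\le2\kappa S/\sqrt n$. The Cauchy–Schwarz inequality and (3) then yield

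$$1\le O(\sqrt n)\ H(\hat y)\ \mathbb E_QW^2.\tag{8}$$

By (6), we have $\mathbb E_Q[\Lambda_j^2;\Lambda_j\le\tau]=\mathbb E_j[\Lambda_j;\Lambda_j\le\tau]=O(\tau/\sqrt n)$. Therefore

$$\mathbb E_QW^2\le O\Big(\frac{\tau}{M\sqrt n}\Big)+\Xi,\qquad\Xi=\frac1{M^2}\sum_{i\ne j}\mathbb E_Q\Lambda_i\Lambda_j.$$

For $M=1$ we have $\Xi=0$, and (8) proves the lower bound in (i).

For random targets, let $m_k$ be the density of $x$ when $\mu$ is uniform on the sphere of radius $k$. It equals the standard normal density times $e^{-k^2/2}\,\mathbb E_t\cosh(k\,t^\top x)$, where $t$ is a uniform unit vector. Hence $m_k\ge e^{-1/2}m_{\sqrt{sn}}$ whenever $sn\le k^2\le sn+1$. By Stirling's formula, the prior $\mathcal N(0,sI)$ gives this shell a mass of order $n^{-1/2}$. So the density $\bar\Lambda$ of $m_{\sqrt{sn}}$ with respect to $Q$ is uniformly $O(\sqrt n)$.

The mean of $\Lambda_j$ over $t_j$ is $\bar\Lambda$. Thus $\Xi$ has mean at most $\mathbb E_Q\bar\Lambda^2=O(\sqrt n)$, and $\Xi\le n^{3/2}$ with probability $1-O(1/n)$. Since $\tau/(M\sqrt n)\ge n^{5/2}$, inequality (8) proves the lower bound in (ii). □

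## 6. Curved Constraint: The Shrinkage Estimator

The estimator has two stages. The first moves the MLE solution along a tangent field that is superharmonic shrinkage on the sphere, up to a small defect. This produces a saving of order $\sqrt n$ in the unbiased risk estimate (2) near each target. The second stage spends that saving on moving all the way to the optimal solution of the target.

Put $c_1=(1+c_0)/2$, $b=1/(1-c_1^2)$ and $\omega(c)=(1-c^2)^{-(n-1)/2}$. Define $g$ on $[-1,1]$ by $g=1$ on $[-1,0]$ and

$$g'(c)=\min\{1,\sqrt n\,c\}\ \omega(\min\{c,c_1\})\qquad(0\le c\le1).$$

The derivative $g'$ is Lipschitz. Let $g_j(x)=g(t_j^\top\nu)$.

**Lemma 2.**

*(i) We have $\Delta g_j\le2\sqrt n/r^2$ almost everywhere, and $\|\nabla\log g_j\|\le bn/r$.*

*(ii) On $[c_0/2,c_1]$, the ratio $ng/\omega$ lies between two positive constants.*

*(iii) For fixed $x$, the mean of $g_j(x)$ over a uniform $t_j$ is $O(\sqrt n)$.*

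*(iv) Under $\mathbb P_j$, the variable $\log(ng_j)$ is nearly normal.*

*Proof.* (i) With $c=t_j^\top\nu$, we have

$$\nabla g_j=g'(c)\,\frac{t_j-c\nu}{r},\qquad r^2\Delta g_j=(1-c^2)g''-(n-1)cg'.$$

On $(0,c_1)$, the last expression equals $(1-c^2)\,\omega\,(g'/\omega)'$. This is at most $2\sqrt n$ for $c<n^{-1/2}$, since $\omega(n^{-1/2})\le2$, and it vanishes for $c>n^{-1/2}$. Outside $(0,c_1)$ the expression is nonpositive.

Next, $\omega'\le bn\omega$ on $[0,c_1]$. For $n^{-1/2}\le c\le c_1$, it follows that

$$g'(c)=\omega(c)\le2+bn\,(g(c)-1)\le bn\,g(c).$$

For smaller $c$ we have $g'\le2$, and for larger $c$ the derivative $g'$ is constant. Hence $g'\le bng$ everywhere.

(ii) The lower bound follows from $g'\le bng$. On $[c_0/4,c_1]$ we have $\omega'\ge(n-1)c_0\,\omega/4$. Therefore $g(c)\le1+\omega(c_0/4)+O(\omega(c)/n)$. For $c\ge c_0/2$, the first two terms are exponentially smaller than $\omega(c)$.

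(iii) The density of $c$ is $O(\sqrt n)(1-c^2)^{(n-3)/2}$. We also have $g\le1+g'$ and $(1-c^2)^{(n-3)/2}g'\le b$.

(iv) Let $x_1=t_j^\top x$, and let $R$ be the norm of the component of $x$ orthogonal to $t_j$. These are independent, with $x_1\sim\mathcal N(\sqrt{sn},1)$ and $R^2\sim\chi^2_{n-1}$. The Berry–Esseen theorem for $R^2$ shows that the distribution function of $R-\sqrt n$ is uniformly within $O(n^{-1/2})$ of that of $\mathcal N(0,1/2)$. So, uniformly in $\beta>0$,

$$\mathbb P_j(x_1\le\beta R)=\Phi\Big(\frac{\sqrt n\,(\beta-\sqrt s)}{\sqrt{1+\beta^2/2}}\Big)+O(n^{-1/2}).\tag{9}$$

Now $\log\omega(c)=\frac{n-1}2\log(1+x_1^2/R^2)$, and $x_1>0$ except with probability $O(1/n)$. For $|\theta|\le\log n$, solving $\frac{n-1}2\log(1+\beta^2)=nC+\theta\sqrt{nV}$ gives

$$\beta=\sqrt s+\theta\sqrt{(1+s/2)/n}+O\big((1+\theta^2)/n\big).$$

The right side of (9) is then $\Phi(\theta)+O(n^{-1/2})$. Larger $|\theta|$ follow by monotonicity, so $\log\omega(c)$ is nearly normal. By (ii), $\log(ng_j)$ differs from it by $O(1)$, except with probability $O(1/n)$. □

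We now define the estimator. Fix three Lipschitz functions with values in $[0,1]$:

- $\zeta_0$ equals $1$ on $[1,2\rho]$ and vanishes outside $[1/2,3\rho]$;
- $\zeta_1$ equals $1$ near $c_0$ and vanishes outside $[c_0/2,c_1]$;
- $\zeta_2$ equals $1$ near $\rho$ and vanishes outside $[1,2\rho]$.

Let $\alpha=\min\{1/(2b),1/(9\rho)\}$ and $\lambda(r)=\alpha n^{-1/2}\zeta_0(r/\sqrt n)$. For a parameter $\eta>0$, the first stage uses

$$u=1+\eta\sum_jg_j,\qquad w=\nabla\log u,\qquad v=\lambda w,\qquad F=v-\|v\|^2\nu.$$

The second stage has parameters $N\ge1$ and $\sigma\in(0,1]$. With $z\sim\mathcal N(0,I)$, put

$$\bar y_\sigma(x)=\mathbb E_z\,\bar y(x+\sigma z),\qquad G_j=\bar y(\mu^j)-\bar y_\sigma,\qquad U_j=x^\top G_j-\operatorname{div}G_j.$$

By (2), $U_j$ is an unbiased estimate of the advantage of the solution $\bar y(\mu^j)$ over $\bar y_\sigma$. Let $\psi(\theta)=\min\{1,\max\{0,\theta\}\}$, and define

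$$\ell_j=\log\frac{\eta g_j}{u-\eta g_j},\qquad \chi_j=\psi\Big(\frac{\ell_j}N-1\Big)\,\psi\Big(\frac{U_j}{a_0\sqrt n}-1\Big)\,\zeta_1(t_j^\top\nu)\,\zeta_2\Big(\frac r{\sqrt n}\Big).$$

The *shrinkage solution estimator* is

$$\tilde y=\Big(1-\sum_j\chi_j\Big)(\bar y+F)+\sum_j\chi_j\,\bar y(\mu^j).\tag{10}$$

**Proposition 3.** *There are $N$ and $\sigma$, depending only on $s$ and $\kappa$, with the following property. For all large $n$, every $\eta>0$, and any $M$ targets of squared norm $sn$, the estimator $\tilde y$ takes values in $\mathcal Y$ and*

$$H(\tilde y)\le 8M\eta/n+e^{-(1+s)n}.$$

*Proof.* We first check feasibility. We have $w=\sum_iq_i\nabla\log g_i$ with weights $q_i=\eta g_i/u$. Lemma 2(i) and the choice of $\alpha$ give

$$\|v\|\le\sum_iq_i\le\min\{1,u-1\},\qquad\|F\|\le2\min\{1,u-1\}.\tag{11}$$

Since $v\perp\nu$, we have $\|\nu+F\|^2=1-\|v\|^2+\|v\|^4\le1$. So $\bar y+F\in\mathcal Y$ by Lemma 1(i). The weight $\chi_j$ vanishes outside the closed set

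$$\mathcal B_j=\{\ell_j\ge N,\ \ U_j\ge a_0\sqrt n,\ \ c_0/2\le t_j^\top\nu\le c_1,\ \ 1\le r/\sqrt n\le2\rho\}.$$

These sets are disjoint, because $\ell_j>0$ means $q_j>1/2$. Hence (10) is a convex combination of points of $\mathcal Y$.

Next we compute the risk estimate of the first stage. The field $w$ is orthogonal to $x$, and $\|w\|^2$ is homogeneous of degree $-2$. Therefore

$$\operatorname{div}v=\lambda\Big(\frac{\Delta u}u-\|w\|^2\Big),\qquad\operatorname{div}(\|v\|^2\nu)=\lambda\|w\|^2\Big(2\lambda'+\frac{(n-3)\lambda}r\Big).$$

Also $-x^\top F=r\lambda^2\|w\|^2$. We have $r\lambda\le1/3$ and $\lambda'=O(1/n)$, and $r^2\ge n/4$ wherever $\lambda\neq0$. With Lemma 2(i), this gives

$$\begin{aligned}\operatorname{div}F-x^\top F&=\lambda\frac{\Delta u}u-\lambda\|w\|^2\Big(1-r\lambda+2\lambda'+\frac{(n-3)\lambda}r\Big)\\&\le\frac{8M\eta}n-\frac{\lambda\|w\|^2}2.\end{aligned}\tag{12}$$

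On $\mathcal B_j$, Lemma 2(ii) gives $\|\nabla\log g_j\|\ge a_2\sqrt n$. There we also have $q_j\ge1/2$, $\sum_{i\ne j}q_i\le e^{-N}$, and $\|\nabla\log g_i\|\le b\sqrt n$ for every $i$. If $be^{-N}\le a_2/4$, then $\|w\|\ge a_2\sqrt n/4$. Setting $a_3=\min\{a_0,\alpha a_2^2/32\}$, we obtain

$$\tfrac12\lambda\|w\|^2\ge a_3\sqrt n\quad\text{and}\quad U_j\ge a_3\sqrt n\qquad\text{on }\mathcal B_j.\tag{13}$$

We now fix $\sigma=\min\{1,a_3/(16\kappa\rho)\}$. We fix $N$ so large that $be^{-N}\le a_2/4$ and $2b(2\kappa+2)/N\le a_3/4$.

For the second stage we need a bound on $\nabla U_j$. The Jacobian of $\bar y_\sigma$ is symmetric, with operator norm at most $\kappa\,\mathbb E\|x+\sigma z\|^{-1}\le\kappa/(\sigma\sqrt{n-2})$. Since $\bar y_\sigma$ is a gradient,

$$\nabla\operatorname{div}\bar y_\sigma=\Delta\bar y_\sigma=\sigma^{-2}\,\mathbb E_z[(\|z\|^2-n)\,\bar y(x+\sigma z)].$$

For a unit vector $\xi$, the Poincaré inequality gives $\operatorname{Var}_z\xi^\top\bar y(x+\sigma z)\le\kappa^2/(n-2)$. As $\operatorname{Var}\|z\|^2=2n$, the Cauchy–Schwarz inequality yields $\|\nabla\operatorname{div}\bar y_\sigma\|\le2\kappa/\sigma^2$. Since $\|G_j\|\le2\kappa$, we conclude that

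$$\|\nabla U_j\|=O(1+r/\sqrt n).\tag{14}$$

On $\mathcal B_j$ we also have $\|\nabla\ell_j\|\le2b\sqrt n$. Hence $\|\nabla\chi_j\|\le2b\sqrt n/N+O(n^{-1/2})$ almost everywhere.

It remains to combine the stages. Write

$$\tilde y-\bar y=J+\sum_j\chi_j(\bar y_\sigma-\bar y),\qquad J=\Big(1-\sum_j\chi_j\Big)F+\sum_j\chi_jG_j.$$

The field $J$ is Lipschitz with compact support. Outside $\mathcal B=\bigcup_j\mathcal B_j$ it equals $F$, and (12) applies. On $\mathcal B_j$, we use (12), (13) and $\|G_j-F\|\le2\kappa+2$ to get

$$\begin{aligned}\operatorname{div}J-x^\top J&=(1-\chi_j)(\operatorname{div}F-x^\top F)-\chi_jU_j+\nabla\chi_j^\top(G_j-F)\\&\le 8M\eta/n-a_3\sqrt n/2.\end{aligned}$$

By Lemma 1(ii), $\|\bar y_\sigma-\bar y\|\le2\kappa\sigma$ on $\mathcal B$. Identity (2) now gives, for every $\mu$,

$$\mathcal R(\mu,\tilde y)-\mathcal R(\mu,\bar y)\le\frac{8M\eta}n+\Big(2\kappa\sigma\|\mu\|-\frac{a_3\sqrt n}2\Big)\mathbb P_\mu(\mathcal B).$$

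If $\|\mu\|\le4\rho\sqrt n$, the last term is nonpositive by the choice of $\sigma$. Otherwise $\mathbb P_\mu(\mathcal B)\le\mathbb P_\mu(r\le\|\mu\|/2)\le e^{-\|\mu\|^2/8}$. The last term is then at most $8\kappa\rho\sqrt n\,e^{-2(1+s)n}\le e^{-(1+s)n}$. □

**Proposition 4.** *The upper bounds in Theorem 1 hold.*

*Proof.* Take $\eta=ne^Kp_n$, for a constant $K>0$ chosen below. Since $C\le s/2$, Proposition 3 gives $H(\tilde y)\le(8e^K+1)Mp_n$.

To bound the risk at $\mu^j$, put $Y_j=\eta\sum_{i\ne j}g_i$ and $\delta_j=\mathbb E_j\min\{1,Y_j\}$. By (2) and Lemma 1(iii) with $\varsigma^2=1+\sigma^2$, we have $\mathbb E_jU_j\ge3a_0\sqrt n$. By (14) and the Poincaré inequality, $U_j$ has variance $O(1)$. Hence the last three factors of $\chi_j$ equal $1$, except with $\mathbb P_j$-probability $O(1/n)$.

We split the sample space into three events. The implied constants below do not depend on $K$.

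On the event $\{\chi_j=1\}$ we have $\tilde y=\bar y(\mu^j)$, and the loss is zero.

On the event $\{\eta g_j\le1,\ Y_j\le1\}$, every $\ell_i$ is nonpositive, so $\tilde y=\bar y+F$. By (11), the loss is at most $L_j+2\sqrt{sn}\,(\eta g_j+Y_j)$. By Lemma 1(iii), Lemma 2(iv) and (6), this event contributes at most

$$\mathcal R(\mu^j,\bar y)\,\mathbb P_j(\eta g_j\le1)+O(1+\sqrt n\,\delta_j)$$

to the risk.

On the remaining event, the loss is at most $2\kappa\sqrt{sn}$. If $Y_j\le1$ and $\eta g_j\ge2e^{2N}$, then $\ell_j\ge2N$ and the first factor of $\chi_j$ equals $1$. So the remaining event has probability at most

$$\mathbb P_j(1<\eta g_j<2e^{2N})+\delta_j+O(1/n)=\delta_j+O(n^{-1/2}).$$

Adding the three contributions and applying (7) to $\log(ng_j)$, we obtain

$$\frac{\mathcal R(\mu^j,\tilde y)}{\mathcal R(\mu^j,\bar y)}\le\epsilon-\frac{a_1K}{\sqrt n}+O(n^{-1/2}+\delta_j).$$

We can therefore fix $K$ so that $\tilde y$ satisfies the constraint in $\mathcal P$ whenever $M^{-1}\sum_j\delta_j\le n^{-1/2}$. For $M=1$ we have $\delta_1=0$, which proves (i).

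For random targets, the directions $t_i$ with $i\ne j$ are independent of the observation drawn under $\mu^j$. By Lemma 2(iii), $\delta_j$ has mean $O(M\eta\sqrt n)=O(n^{-3/2})$. Markov's inequality gives $M^{-1}\sum_j\delta_j\le n^{-1/2}$ with probability $1-O(1/n)$, which proves (ii). □

This completes the proof of Theorem 1. The gain is not confined to the target itself. For an arbitrarily small loss in the exponent, it extends to a ball whose radius is proportional to the norm of the target.

**Proposition 5.** *Fix $s,\epsilon,\kappa$ and $0<C'<C$. There is $\theta>0$ such that, for all large $n$, every $\kappa$-round set and every target $\mu^1$ of squared norm $sn$, some estimator $\tilde y$ has $H(\tilde y)\le e^{-nC'}$ and*

$$\mathcal R(\mu,\tilde y)\le\epsilon\,\mathcal R(\mu,\bar y)\qquad\text{whenever }\|\mu-\mu^1\|\le\theta\sqrt n.$$

*Proof.* Use (10) with $M=1$ and $\eta=e^{-nC'}$. The bound on the harm follows from Proposition 3.

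At $x=\mu^1+z$, with probability tending to $1$, we have $t_1^\top\nu=c_0+o(1)$, $r/\sqrt n=\rho+o(1)$ and $U_1\ge\frac52a_0\sqrt n$. Replacing $\mu^1$ by $\mu$ changes each of $t_1^\top\nu$, $r/\sqrt n$ and $U_1/\sqrt n$ by $O(\theta)$, where we use (14) for the last. By Lemma 2(ii), we then have $\ell_1/n\ge C-C'-O(\theta)-o(1)$. So for small $\theta$, we have $\chi_1=1$ with probability tending to $1$, uniformly in $\mu$.

On that event, Lemma 1(ii) bounds the loss by

$$\mu^\top(\bar y(\mu)-\bar y(\mu^1))\le(\mu-\mu^1)^\top(\bar y(\mu)-\bar y(\mu^1))=O(\theta^2\sqrt n).$$

Off that event, the loss is $O(\sqrt n)$. Finally, the proof of Lemma 1(iii) gives $\mathcal R(\mu,\bar y)\ge2a_0\sqrt n$ for small $\theta$. □

The estimator (10) may take values in the interior of $\mathcal Y$, whereas [4] considers solutions obtained by plugging in an estimate of $\mu$. Randomizing between the endpoints of a chord through $\tilde y(x)$, with mean $\tilde y(x)$, preserves the risk. Each endpoint is the plug-in solution for its outer normal, so Theorem 1 also holds for randomized plug-in estimators.

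Proposition 1 is explicit and holds in every dimension. Theorem 1 and Proposition 5 are asymptotic, and we have not optimized their constants. They make no numerical claim about moderate dimensions such as $n=20$, the value used in the experiments of [4].
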